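\documentclass[aps,prl,onecolumn,amsmath,amssymb,nofootinbib]{revtex4-2}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\err}{\mathrm{err}}

\begin{document}

\title{Adjoints and Concatenations from Process Shadows:\\ A Short Proof and Its Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Classical shadows of a quantum process predict its local output properties on average over a broad class of inputs. Tian \emph{et al.} [arXiv:2606.12035] state that polynomially many such snapshots also predict the adjoint of any channel and the concatenation of any two channels. We show that neither statement is true in this generality: in both tasks, every predictor needs exponentially many snapshots for some channels. We then prove corrected statements by one short, self-contained argument. For unital channels we obtain the adjoint theorem in full, for the original estimator and with a slightly better sample bound. For concatenations we give a different estimator, which attains the claimed bound when the second channel maps the observable to one of bounded Pauli weight, and which otherwise incurs an explicit extra error. The proof uses no Bohnenblust--Hille inequality.
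\end{abstract}
\maketitle

{\it Introduction}.---Randomized measurements give a compact classical record of a quantum state~\cite{HKP} or process~\cite{KTCT,LLC}. Huang, Chen, and Preskill~\cite{HCP} showed that a small record of an arbitrary channel $\cE$ suffices to predict $\Tr[O\cE(\rho)]$, on average over any locally flat distribution of inputs. One would like to reuse such records for processes that were never run. Kunjummen \emph{et al.}~\cite{KTCT} considered concatenating process shadows. Tian \emph{et al.}~\cite{Tian} recently proposed a general scheme, shadow engineering, and stated two theorems for arbitrary completely positive trace-preserving (CPTP) maps: polynomially many snapshots suffice for the adjoint $\cE_1^\dagger$, and for the concatenation $\cE_2\circ\cE_1$. Their analysis imports two norm inequalities from Ref.~\cite{HCP}, including a quantum Bohnenblust--Hille (BH) inequality proved there by polarization. The shorter proofs of that inequality~\cite{VZ,SVZ} reduce it to the Boolean BH inequality~\cite{DMP}, itself a substantial theorem. In classical learning one can bypass BH~\cite{EIS} by invoking the junta theorem of Ref.~\cite{DFKO}.

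We do not prove the two theorems of Ref.~\cite{Tian} as stated, because both are false (Theorem~\ref{t3}). We prove corrected versions (Theorems~\ref{t1} and~\ref{t2}) without any of the results just listed. The argument rests on one inequality, which follows from differentiating a trigonometric polynomial and bounding a fourth moment. It replaces both imported norm inequalities.

{\it Background and notation}.---Let $\mathcal S$ be the set of the six single-qubit Pauli eigenprojectors. To take a snapshot of an $n$-qubit channel $\cE$, prepare a uniformly random $s\in\mathcal S^{\otimes n}$, apply $\cE$, and measure each qubit in a random Pauli basis. The outcome is some $t\in\mathcal S^{\otimes n}$, and
\begin{equation}\label{law}
\Pr(s,t)=18^{-n}\Tr[t\,\cE(s)].
\end{equation}
The data consist of $N_1$ snapshots of $\cE_1$ and, for concatenation, $N_2$ snapshots of $\cE_2$, all independent.

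Expand a Hermitian operator in Pauli strings as $A=\sum_PA_PP$. The weight $|P|$ is the number of nonidentity factors of $P$, and $A^{\le k}$ and $A^{>k}$ are the parts of $A$ of weight at most $k$ and above $k$. There are $M_k=\sum_{l\le k}3^l\binom nl\le(3n+1)^k$ strings of weight at most $k$. We write $\|A\|$ for the operator norm and set
\begin{equation}
\|A\|_2^2=\sum_PA_P^2\le\|A\|^2,\qquad \|A\|_\cD^2=\Ex_{\rho\sim\cD}\Tr[A\rho]^2 .
\end{equation}
A distribution $\cD$ of states is \emph{locally flat} if it is invariant under every single-qubit Clifford gate. An observable has \emph{bounded degree} if it is a sum of terms on at most $\nu$ qubits each, with each qubit in at most $d$ terms. The constant $C$ and all implied constants depend only on $\nu$ and $d$.

Put $\phi_P(s)=3^{|P|}\Tr[Ps]$. The identity $3^{-n}\sum_s\phi_P(s)\,s=P$ holds qubit by qubit. Applied to both arguments of Eq.~\eqref{law}, it gives the Pauli transfer matrix
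\begin{equation}\label{R}
R_\cE(P,Q):=2^{-n}\Tr[Q\,\cE(P)]=\Ex[\phi_P(s)\phi_Q(t)].
\end{equation}

Fix $\epsilon,\delta\in(0,1)$ and $\epsilon'\in[0,1)$, with the convention $1/0=\infty$, and let
\begin{equation}
\kappa=\lceil\log_{3/2}(1/\epsilon)\rceil,\qquad \Gamma=\big[2\min(1/\epsilon',n)\big]^{\kappa}.
\end{equation}
In both tasks the target is $\Tr[A\rho]$, with $A=\cE_1(O)$ for the adjoint and $A=\cE_1^\dagger\cE_2^\dagger(O)$ for the concatenation. For a predictor $h$, write
\begin{equation}
\err=\Ex_{\rho\sim\cD}\big|h(\rho,O)-\Tr[A\rho]\big|^2,\qquad L=\|A^{\le\kappa}\|.
\end{equation}
For all channels and all bounded-degree $O$ with $\|O\|\le1$, Ref.~\cite{Tian} asserts that with probability at least $1-\delta$,
\begin{equation}\label{claim}
\err\le\epsilon+\max(L^2,1)\,\epsilon'\quad\text{using}\quad
\log(n/\delta)\min\big\{(\kappa/\epsilon')^{\cO(\kappa)},\,n^{\cO(\kappa)}\big\}\ \text{snapshots}.
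\end{equation}
An extra factor $n^{\cO(1)}$ in the number of snapshots is allowed for concatenation.

{\it Prediction framework}.---The predictor is built in three steps.

Step (1) estimates Eq.~\eqref{R} by the \emph{sample mean} $\hat R_\cE(P,Q)$ of $\phi_P(s)\phi_Q(t)$. For the adjoint we also allow the \emph{grouped mean}: average over the snapshots that share an outcome $t$, and then average over the observed outcomes with equal weights. This is what the transposed, row-normalized count matrix of Ref.~\cite{Tian} computes.

Step (2) forms raw coefficients for $|P|\le\kappa$:
\begin{align}
\tilde\alpha_P&=\sum_QO_Q\,\hat R_{\cE_1}(Q,P)&&\text{(adjoint)},\label{raw1}\\
\tilde\alpha_P&=\sum_{|P'|\le m}\sum_Q\hat R_{\cE_1}(P,P')\,\hat R_{\cE_2}(P',Q)\,O_Q&&\text{(concatenation)}.\label{raw2}
\end{align}
Here $m\in\{0,\dots,n\}$ is a cutoff on the intermediate weight.

Step (3) discards small coefficients. Let $\eta=\sum_Q|O_Q|$ and $\theta_P=2\cdot3^{3|P|/2}\eta\lambda$, where $\lambda$ is fixed in Eq.~\eqref{par} and does not depend on the channels. Set $\hat\alpha_P=\tilde\alpha_P$ if $|\tilde\alpha_P|>\theta_P$, and $\hat\alpha_P=0$ otherwise. The output is
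\begin{equation}
h(\rho,O)=\sum_{|P|\le\kappa}\hat\alpha_P\Tr[P\rho].
\end{equation}
As in the proofs of Refs.~\cite{HCP,Tian}, the few-body values $\Tr[P\rho]$ are taken as given. With grouped means, the adjoint predictor is Algorithm~1 of Ref.~\cite{Tian} with filter parameter $\tilde\epsilon=\lambda^2$. The further test $3^{-|P|}>2\tilde\epsilon$ in that algorithm always passes for our $\lambda$.

{\it Prediction performance}.---The following two guarantees hold simultaneously for all locally flat $\cD$ and all bounded-degree $O$ with $\|O\|\le1$.

\begin{theorem}[Error for the adjoint]\label{t1}
Let $\cE_1$ be CPTP and $N_1\ge\Gamma^C\log(2n/\delta)$. With probability at least $1-\delta$, the adjoint predictor with sample means satisfies
\begin{equation}\label{e1}
\err\le\max\big(1,\|\cE_1(O)\|_2^2\big)\,\epsilon+L^2\epsilon' .
\end{equation}
If $\cE_1$ is unital, then $\err\le\epsilon+L^2\epsilon'$, and the same guarantee holds with grouped means.
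\end{theorem}

\begin{theorem}[Error for the concatenation]\label{t2}
Let $\cE_1,\cE_2$ be CPTP and $N_1,N_2\ge(M_m\Gamma)^C\log(2n/\delta)$. With probability at least $1-\delta$, the concatenation predictor satisfies
\begin{equation}\label{e2}
\sqrt{\err}\le\sqrt{\epsilon+L^2\epsilon'}+2\Delta_m,\qquad
\Delta_m=\big\|\cE_1^\dagger\big([\cE_2^\dagger(O)]^{>m}\big)\big\|_\cD .
\end{equation}
\end{theorem}

For unital channels, Theorem~\ref{t1} gives Eq.~\eqref{claim} and removes the factor $\kappa^{\cO(\kappa)}$. Theorem~\ref{t2} gives the concatenation form of Eq.~\eqref{claim} whenever $\cE_2^\dagger(O)$ has weight $m=\cO(1)$. This covers an arbitrary $\cE_1$ followed by a constant-depth circuit of few-qubit channels. The next theorem shows that some restriction is needed in both tasks.

\begin{theorem}[Lower bounds for every predictor]\label{t3}
Let $O=Z_1$. In each case below there are two instances and a locally flat $\cD$ such that any procedure reaching $\err<1/3$ with probability at least $2/3$ on both instances needs the stated number of snapshots.

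(i) Adjoint: $N_1\ge\frac13(3/2)^n$, for channels with $L=0$ whenever $n>\kappa$.

(ii) Concatenation: $N_2\ge\frac163^n$, for unital channels with $L=1$.

(iii) Concatenation: $N_2\ge\frac163^m\binom nm$ for any $1\le m\le n$, for channels with $L=1$ and $\Delta_m=0$.
\end{theorem}

At $\epsilon=\epsilon'=1/10$ and $\delta=1/3$, Eq.~\eqref{claim} would give $\err\le1/5$ on these instances with polynomially many snapshots. Parts (i) and (ii) therefore refute Theorems~1 and~2 of Ref.~\cite{Tian}. Part (iii), applied at every weight up to $m$, shows that a positive power of $M_m$ is necessary in Theorem~\ref{t2}. Complete proofs are in the Supplemental Material.

{\it Conclusion}.---Process shadows predict the adjoint of a unital channel as cheaply as they predict the channel itself, and an elementary argument shows this. Concatenation is harder, because the first channel can move a local signal into a high-weight operator that the second channel reads out. Separate shadows rarely detect such operators. The optimal power of $M_m$ in Theorem~\ref{t2} is left open.

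\clearpage
\setcounter{secnumdepth}{2}
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}
\begin{center}
{\large\bf Supplemental Material}
\end{center}

\section{Prediction framework}

This section bounds the sampling error, proves the norm inequality, and analyzes the filter. The only result we quote without proof is McDiarmid's inequality~\cite{McD}. Suppose a function of $N$ independent variables changes by at most $c/N$ when one variable changes. Then it deviates from its mean by more than $\xi$ with probability at most $2e^{-2N\xi^2/c^2}$.

\subsection{Estimating the transfer matrix}

\begin{lemma}[Sampling error]\label{sample}
Let $0<u\le1$. With probability at least $1-\delta$, the sample means satisfy $|\hat R_\cE(P,Q)-R_\cE(P,Q)|\le u$ for all $|P|\le k$ and $|Q|\le l$, provided that $N\ge C(3^{k+l}/u)^2\log(2M_kM_l/\delta)$. If $\cE$ is unital, the same holds for grouped means, with the exponent $2$ replaced by $6$.
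\end{lemma}

\begin{proof}
Since $|\phi_P(s)\phi_Q(t)|\le3^{k+l}$, the first claim follows from Eq.~\eqref{R}, McDiarmid's inequality, and a union bound.

The second claim is needed only to cover the exact estimator of Ref.~\cite{Tian}. If $\cE$ is unital, summing Eq.~\eqref{law} over $s$ shows that $t$ is uniform on $r=6^n$ values. Fix $P$ and $Q$, and let $Y=3^{-k-l}[\phi_P(s)\phi_Q(t)-R_\cE(P,Q)]$, so that $\Ex Y=0$ and $|Y|\le2$. Let $n_t$ be the number of snapshots with outcome $t$, let $\bar Y_t$ be their mean, and let $\bar Y$ be the overall sample mean. Put
\[
U=\sum_{t:\,n_t>0}\bar Y_t,\qquad V=\#\{t:n_t>0\},\qquad G=\sum_t|n_t/N-1/r| .
\]
The grouped mean of $Y$ is $U/V$. Every outcome is equally likely to be observed, so $\Ex U=0$. Also $\Ex V\ge r(1-e^{-N/r})\ge\min(r,N)/2$, and $\Ex G\le\sqrt{r/N}$ because $\operatorname{Var}n_t\le N/r$.

Changing one snapshot moves each of $U/N$, $V/N$, $G$, and $\bar Y$ by at most $8/N$. Let $\gamma=3^{-k-l}u/6$. Except with probability $8e^{-N\gamma^6/512}$, all four quantities are within $\gamma^3/4$ of their means. If $r\ge\gamma^2N$, then $V/N\ge\gamma^2/4$, and so $|U/V|\le\gamma$. If $r<\gamma^2N$, then $G\le5\gamma/4\le1/2$. The inequalities $V/r\ge1-G$ and $|U/r-\bar Y|\le2G$ then give $|U/V|\le6\gamma$. A union bound over $P$ and $Q$ finishes the proof.
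\end{proof}

\subsection{Bounding the Pauli coefficients}

The next lemma and its proof are due to Ref.~\cite{HCP}.

\begin{lemma}[Locally flat distributions]\label{flat}
If $\cD$ is locally flat, then $\|A\|_\cD^2=\sum_Pw_PA_P^2$, where $w_P=\Ex_{\rho\sim\cD}\Tr[P\rho]^2\le(2/3)^{|P|}$.
\end{lemma}

\begin{proof}
For $P\ne Q$, some Pauli string commutes with exactly one of them. Conjugating $\rho$ by this string shows that $\Ex\Tr[P\rho]\Tr[Q\rho]=0$. The $3^{|P|}$ strings with the same support as $P$ all have the same $w_P$. Their squared expectation values sum to at most $2^{|P|}$ times the purity of the reduced state on that support, and hence to at most $2^{|P|}$.
\end{proof}

Call a pair $v=(i,\sigma)$, with $1\le i\le n$ and $\sigma\in\{X,Y,Z\}$, a \emph{letter}. We identify a Pauli string with its set of $|P|$ letters. The following inequality replaces BH. For polynomials on the Boolean cube, a bound of this form appears in Ref.~\cite{DMP}, and the underlying bound on sums of derivatives goes back to Refs.~\cite{BB,FHKL}. The passage from operators to polynomials through product states is from Ref.~\cite{VZ}.

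\begin{lemma}[Norm inequality]\label{norm}
Let $k\ge1$, let $B=B^{\le k}$ be Hermitian, and let $b_v=(\sum_{P\ni v}B_P^2)^{1/2}$. Then $\sum_vb_v\le18^k\|B\|$.
\end{lemma}

\begin{proof}
For $x\in\mathbb R^{3n}$, define
\[
\rho_x=\bigotimes_{i=1}^n\frac12\Big(I+\frac13\sum_\sigma x_{(i,\sigma)}\,\sigma\Big),\qquad
F(x)=\Tr[B\rho_x]=\sum_P3^{-|P|}B_P\prod_{v\in P}x_v .
\]
The operator $\rho_x$ is a state when all $|x_v|\le\sqrt2$. Thus, for sign vectors $x$ and $y$, the function $F(x\cos\vartheta+y\sin\vartheta)$ is a trigonometric polynomial of degree at most $k$ that is bounded by $\|B\|$. Its Fourier coefficients are also bounded by $\|B\|$, so its derivative at $\vartheta=0$ is at most $k(k+1)\|B\|$. That derivative equals $\sum_vy_v\partial_vF(x)$. Choosing the signs $y$ to maximize it, we get
\begin{equation}\label{grad}
\sum_v|\partial_vF(x)|\le k(k+1)\|B\|\qquad\text{for all }x\in\{\pm1\}^{3n}.
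\end{equation}

Now let $x$ be a uniformly random sign vector. A multilinear polynomial $g$ of degree at most $l$ obeys Bonami's bound $\Ex g^4\le9^l(\Ex g^2)^2$. We recall the standard induction on the number of variables~\cite{OD}. Write $g=g_0+x_1g_1$, where $g_0$ and $g_1$ do not involve $x_1$ and $\deg g_1\le l-1$. By Cauchy--Schwarz and the induction hypothesis,
\[
\Ex g^4=\Ex g_0^4+6\,\Ex g_0^2g_1^2+\Ex g_1^4\le9^l(\Ex g_0^2+\Ex g_1^2)^2=9^l(\Ex g^2)^2 .
\]
H\"older's inequality $\Ex g^2\le(\Ex|g|)^{2/3}(\Ex g^4)^{1/3}$ then gives $(\Ex g^2)^{1/2}\le3^l\,\Ex|g|$. For $g=\partial_vF$ we may take $l=k-1$, and $(\Ex g^2)^{1/2}\ge3^{-k}b_v$. Averaging Eq.~\eqref{grad} therefore yields $\sum_vb_v\le3^{2k-1}k(k+1)\|B\|\le18^k\|B\|$.
\end{proof}

The lemma also controls $\eta$. In a bounded-degree observable, each letter lies in at most $4^\nu d$ strings with nonzero coefficient. For $\|O\|\le1$, Cauchy--Schwarz and Lemma~\ref{norm} with $B=O$ give
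\begin{equation}\label{eta}
\eta\le|O_I|+\sum_v\sum_{Q\ni v}|O_Q|\le1+2^\nu\sqrt d\sum_vb_v\le1+36^\nu\sqrt d=:\eta_0 .
\end{equation}

\subsection{Filtering the coefficients}

Choose
\begin{equation}\label{par}
\begin{gathered}
j=\min\big\{\kappa,\lfloor\log_{3/2}(2/\epsilon')\rfloor\big\},\qquad
K=\min\big\{(1+2\cdot18^{2\kappa}/\epsilon')^j,\,M_\kappa\big\},\\
\tau=\sqrt{\frac{\epsilon}{3K}},\qquad \lambda=\frac{\tau}{3\cdot6^\kappa\eta_0}.
\end{gathered}
\end{equation}
The first entry in the definition of $K$ is at most $(3\cdot18^{2\kappa})^j(1/\epsilon')^\kappa\le(2/\epsilon')^{\cO(\kappa)}$. The second is at most $(2n)^{2\kappa}$. Since also $1/\epsilon\le2^\kappa\le\Gamma$, we have
\begin{equation}\label{lam}
1/\lambda\le\Gamma^{\cO(1)} .
\end{equation}

By Eq.~\eqref{eta}, the thresholds satisfy $2\eta\lambda\le\theta_P\le2\tau/3$ for $|P|\le\kappa$. It follows that, for any real number $\alpha$,
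\begin{equation}\label{thr}
|\tilde\alpha_P-\alpha|\le\eta\lambda\quad\Longrightarrow\quad|\hat\alpha_P-\alpha|\le\min(|\alpha|,\tau).
\end{equation}
Indeed, if the coefficient is kept, the error is at most $\theta_P/2<|\alpha|$. If it is discarded, the error is $|\alpha|\le3\theta_P/2$.

It remains to add up these errors. Such threshold analyses appear in Refs.~\cite{EI,HCP}, and we follow the counting version in Ref.~\cite{EIS}. The split into light and heavy letters is the usual step in junta theorems~\cite{Fr,DFKO}.

\begin{lemma}[Total error]\label{total}
Let $A$ and $E$ be Hermitian, and let $L=\|A^{\le\kappa}\|$. Suppose that $|E_P|\le|A_P|$ for all $P$, and that $|E_P|\le\tau$ for $|P|\le\kappa$. Then, for every locally flat $\cD$,
\[
\|E\|_\cD^2\le\max(1,\|A\|_2^2)\,\epsilon+L^2\epsilon' .
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{flat}, it suffices to bound $\sum_P(2/3)^{|P|}E_P^2$. The strings of weight above $\kappa$ contribute at most $\frac23\epsilon\|A\|_2^2$. Any set of at most $K$ other strings contributes at most $K\tau^2=\epsilon/3$. This settles the case $K=M_\kappa$.

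Otherwise, apply Lemma~\ref{norm} to $B=A^{\le\kappa}$. Call a letter \emph{light} if $b_v\le\epsilon'L/(2\cdot18^\kappa)$, and \emph{heavy} otherwise. Since $\sum_vb_v\le18^\kappa L$, there are at most $2\cdot18^{2\kappa}/\epsilon'$ heavy letters. Three classes cover the strings of weight at most $\kappa$.
\begin{enumerate}
\item Strings containing a light letter contribute at most $\sum_{v\text{ light}}b_v^2\le\epsilon'L^2/2$.
\item Strings with $j<|P|\le\kappa$ have $(2/3)^{|P|}\le\epsilon'/2$, so they contribute at most $\epsilon'\|B\|_2^2/2\le\epsilon'L^2/2$.
\item Each remaining string consists of at most $j$ heavy letters. There are at most $K$ such strings, so they contribute at most $\epsilon/3$.
\end{enumerate}
Adding the contributions proves the lemma.
\end{proof}

The second cutoff $j$ is what gives the rate in Eq.~\eqref{claim}. Counting strings up to weight $\kappa$ would cost a factor $2^{\Theta(\kappa^2)}$. The filter parameter chosen in Ref.~\cite{Tian} similarly contains a factor $2^{-\Theta(\kappa^2\log\kappa)}$, so substituting it does not give the stated rate at fixed $\epsilon'$.

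\section{The two cases}

\subsection{Predicting $\Tr[O\cE_1^\dagger(\rho)]$}

\begin{proof}[Proof of Theorem~\ref{t1}]
By Lemma~\ref{sample} and Eq.~\eqref{lam}, with probability at least $1-\delta$ every entry $\hat R_{\cE_1}(Q,P)$ with $|Q|\le\nu$ and $|P|\le\kappa$ has error at most $\lambda$. This event depends on neither $O$ nor $\cD$.

The operator $A=\cE_1(O)$ has coefficients $A_P=\sum_QO_QR_{\cE_1}(Q,P)$, so $|\tilde\alpha_P-A_P|\le\eta\lambda$. By Eq.~\eqref{thr}, the operator $E=\sum_{|P|\le\kappa}\hat\alpha_PP-A$ satisfies the hypotheses of Lemma~\ref{total}. Since $\err=\|E\|_\cD^2$, this proves Eq.~\eqref{e1}.

If $\cE_1$ is unital, then $-I\le O\le I$ implies $-I\le A\le I$, so $\|A\|_2\le1$. In this case Lemma~\ref{sample} also covers grouped means.
\end{proof}

We record two variants for unital $\cE_1$. First, the Supplemental Material of Ref.~\cite{Tian} states the bound as $\epsilon+\epsilon'L^\beta$ for $\|O\|=1$, with $\beta=2\kappa/(\kappa+1)\in[1,2]$. Our proof also shows that $\err\le\|A\|_2^2\le1$. Running the predictor with $\epsilon'^2$ in place of $\epsilon'$, which changes only $C$, therefore gives
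\[
\err\le\epsilon+\min\{1,(\epsilon'L)^2\}\le\epsilon+(\epsilon'L)^\beta\le\epsilon+\epsilon'L^\beta .
\]
Other values of $\|O\|$ follow by scaling.

Second, $\Tr[P\rho]$ may be replaced by the mean of $\phi_P$ over $N'$ independent random Pauli measurements of $\rho$. Every kept coefficient has $|A_P|>\eta\lambda$ and $|\hat\alpha_P|\le2|A_P|$. As $\|A\|_2^2\le\|O\|\le\eta$, we get $\sum_P|\hat\alpha_P|\le2/\lambda$. The replacement is unbiased, so it adds at most $4\cdot9^\kappa/(\lambda^2N')$ to the mean squared error. This is at most $\epsilon$ for some $N'=\Gamma^{\cO(1)}$.

\subsection{Predicting $\Tr[O\cE_2\cE_1(\rho)]$}

\begin{proof}[Proof of Theorem~\ref{t2}]
The adjoint of a CPTP map is positive and unital. Hence all entries of $R_{\cE_1}$ and $R_{\cE_2}$ lie in $[-1,1]$, and $A=\cE_1^\dagger\cE_2^\dagger(O)$ has $\|A\|_2\le1$. Put $\Lambda=\cE_1^\dagger([\cE_2^\dagger(O)]^{>m})$. By Eq.~\eqref{R},
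\[
A_P-\Lambda_P=\sum_{|P'|\le m}\sum_QR_{\cE_1}(P,P')\,R_{\cE_2}(P',Q)\,O_Q .
\]
Apply Lemma~\ref{sample} to each channel with $u=\lambda/(3M_m)$ and failure probability $\delta/2$, taking $(k,l)=(\kappa,m)$ for $\cE_1$ and $(m,\nu)$ for $\cE_2$. The stated sample size suffices, by Eq.~\eqref{lam} and $3^m\le M_m$.

Each product of two entries in Eq.~\eqref{raw2} now has error at most $2u+u^2\le\lambda/M_m$. Thus $\tilde\alpha_P$ is within $\eta\lambda$ of $A_P-\Lambda_P$. For $|P|\le\kappa$, Eq.~\eqref{thr} gives
\[
|\hat\alpha_P-A_P|\le\min(|A_P-\Lambda_P|,\tau)+|\Lambda_P|\le\min(|A_P|,\tau)+2|\Lambda_P| .
\]
For $|P|>\kappa$ the coefficient error is $|A_P|$. By Lemma~\ref{flat}, $\|\cdot\|_\cD$ is a weighted $\ell_2$ norm of the coefficients. The triangle inequality and Lemma~\ref{total} now give Eq.~\eqref{e2}.
\end{proof}

The change of estimator is necessary. Reference~\cite{Tian} forms $\hat T_{\cE_1}\mathcal T\hat T_{\cE_2}$, where each $\hat T$ is a row-normalized matrix of counts of pairs $(s,t)$, and $\mathcal T$ is a fixed matrix with at most $3^n$ nonzero entries per row. This product vanishes unless $\mathcal T_{ts}\ne0$ for some outcome $t$ in the first data set and some input $s$ in the second. Each such input is uniform on $6^n$ values and independent of the first data set. The product is therefore zero with probability at least $1-N_1N_22^{-n}$, even when both channels are the identity.

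\section{Details of the counterexamples}

\begin{proof}[Proof of Theorem~\ref{t3}]
We use Le Cam's two-point method (see Ref.~\cite{Ts}). In each case the two instances have targets $\pm\Tr[A\rho]$, with $\|A\|_\cD^2\ge1/3$. For any $h$, the two errors average to $\Ex h^2+\|A\|_\cD^2$, so they cannot both be below $1/3$. If a procedure succeeds on each instance with probability at least $2/3$, the two laws of the data must therefore have total variation distance $\mathrm{TV}\ge1/3$.

\emph{Part (i).} Let $\Pi=|0^n\rangle\langle0^n|+|1^n\rangle\langle1^n|$ and $J=|0^n\rangle\langle1^n|+|1^n\rangle\langle0^n|$. Define
\[
\cE_1^\pm(\rho)=\tfrac12\big(\Tr[\rho]\,\Pi\pm\Tr[Z_1\rho]\,J\big).
\]
These maps measure $Z_1$, with result $z$, and prepare the GHZ state $(\Pi\pm zJ)/2$. They are therefore CPTP. We have $\cE_1^\pm(Z_1)=\pm A$, where
\[
A=2^{n-1}J=\tfrac12\big[(X+iY)^{\otimes n}+(X-iY)^{\otimes n}\big]
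\]
is a Mermin operator~\cite{Mer}. It is a sum of $2^{n-1}$ strings of weight $n$ with coefficients $\pm1$, so $L=0$ for $n>\kappa$. Each of these strings has expectation value $\pm1$ in the state $(\Pi+J)/2$.

Let $\cD$ be this state rotated by independent uniform single-qubit Clifford gates. Then $w_P\ge2^{n-1}/3^n$ for $|P|=n$, and Lemma~\ref{flat} gives $\|A\|_\cD^2\ge4^{n-1}/3^n\ge1/3$. On the other hand, $\Tr[tJ]=0$ as soon as one qubit is measured in the $Z$ basis. Snapshots of $\cE_1^+$ and $\cE_1^-$ can thus be coupled to agree except with probability $(2/3)^n$. Hence $1/3\le\mathrm{TV}\le N_1(2/3)^n$.

\emph{Parts (ii) and (iii).} Let $W_m$ be the average of the $\binom nm$ strings in $\{I,Z\}^{\otimes n}$ of weight $m$. Define
\[
\cE_2^\pm(\rho)=2^{-n}\big(\Tr[\rho]\,I\pm\Tr[W_m\rho]\,Z_1\big).
\]
These maps apply the measurement $\{(I+zW_m)/2\}_{z=\pm1}$ and prepare $(I\pm zZ_1)/2^n$. They are CPTP and unital, and their adjoints send $Z_1$ to $\pm W_m$. In particular, $\Delta_m=0$. Let $\cD$ be uniform on $\mathcal S^{\otimes n}$.

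For (ii), take $m=n$, and let $\cE_1$ be the CNOT circuit that replaces the first bit by the parity of all bits. Then $A=\cE_1^\dagger(Z^{\otimes n})=Z_1$ and $\|A\|_\cD^2=1/3$. For (iii), let $\cE_1$ reset every qubit to $|0\rangle$. Then $A=\cE_1^\dagger(W_m)=I$. In both cases $L=1$, and the snapshots of $\cE_1$ do not depend on the sign.

By Eq.~\eqref{law}, a snapshot of $\cE_2^\pm$ has density $1\pm g$ with respect to the uniform law on pairs $(s,t)$, where $g=\Tr[W_ms]\Tr[Z_1t]$. Under the uniform law,
\[
q:=\Ex g^2=\Big[3^{m+1}\binom nm\Big]^{-1},\qquad \Ex\sqrt{(1+g)(1-g)}\ge1-q .
\]
The overlap $a=\sum\sqrt{p_+p_-}$ of two laws $p_\pm$ is multiplicative over independent samples, and Cauchy--Schwarz gives $\mathrm{TV}^2\le1-a^2$. Therefore
\[
\tfrac19\le\mathrm{TV}^2\le1-(1-q)^{2N_2}\le2N_2q ,
\]
which is the claimed bound.
\end{proof}

These examples correspond to specific steps in Ref.~\cite{Tian}. Its adjoint proof uses $\|\cE_1(O)\|\le\|O\|$ and the uniformity of the outcomes $t$, both of which can fail for nonunital channels. Its concatenation proof bounds the effect of the high-weight part of $\cE_2^\dagger(O)$ by a quantity of size at least $(\sqrt{N_1}+1)\|O\|$ and subtracts this from the error budget. The resulting tolerance $\tilde\epsilon_1$ is negative. The term $\Delta_m$ in Theorem~\ref{t2} accounts for that high-weight part.

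\end{document}
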